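# Evolutionary NAS Attains the Exact Black-Box Limit for Multiclass Classification with Additive Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary neural architecture search (ENAS) designs networks by mutation and selection. Its runtime has been analyzed on benchmarks whose fitness has a closed form. We ask what simple mutation achieves on arbitrary data, and whether any search method achieves more. We consider softmax networks with one cell for each of $M$ classes, where a cell adds $r$ arbitrary blocks with outputs in $[0,\eta]$. The fitness is the optimally trained cross-entropy. For this model we find an exact threshold,
$$\Gamma=\frac{r\eta\,(e^\eta-1-\eta)}{\sinh\eta}=\Big(\tfrac12+O(\eta)\Big)r\eta^2 .$$
On every data distribution, and for any fixed number of block types, (1+1)-ENAS with one-bit or bit-wise mutation comes within $\Gamma+\varepsilon$ of the best architecture in $O(rM\ln(2+r\eta/\varepsilon))$ expected evaluations. Conversely, for fixed $r,\eta,\delta$ and a large enough constant number of types, every black-box algorithm needs $e^{\Omega(M)}$ evaluations in the worst case to come within $(1-\delta)\Gamma$. With only three nonempty types and $r\eta^2\le1$, the threshold is still $\Theta(r\eta^2)$. We also give upper bounds for other output layers, block costs, Bayesian training and block-by-block training.

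## 1 Introduction

Neural architecture search (NAS) treats network design as an optimization problem in which each evaluation requires training (Elsken et al., 2019). ENAS attacks it with evolutionary algorithms (Real et al., 2017). Very simple methods do well in experiments: once training noise is reduced, hill climbing competes with much more elaborate search strategies (White et al., 2021). Runtime analysis should explain when this must happen.

Existing runtime results start from a specially designed problem. Fischer et al. (2023) studied the evolution of weights in a fixed network. Lv et al. (2024) gave a runtime analysis of architecture search on a planar binary problem. Lv et al. (2025) introduced a two-level search space, in which cells correspond to classes and are encoded by block counts. On their $M$-class benchmark MCC they obtained the bound $O(rM\ln(rM))$ for both one-bit and bit-wise mutation, where $r$ counts the regions of each shape in a class. They concluded that one-bit mutation deserves to be tried first, and proposed richer decision boundaries as a next step. White et al. (2021) take a different route and express the performance of local search through a probabilistic model of the landscape.

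The analyses of Lv et al. rest on an explicit formula for the fitness, which is unavailable for general data. On general data the cells also interact, because their outputs compete in the softmax. Two questions therefore remain. Does simple mutation have a guarantee on every multiclass problem? Could populations, crossover or surrogate models give a better one?

We answer both for a variant of the search space of Lv et al. (2025). We keep the class-wise cells, the count encoding, the two-level mutation and the assumption of optimal training. Our cells have bounded capacity and add their blocks instead of taking an OR. Each cell feeds its own logit, and the fitness is cross-entropy instead of accuracy. The contributions are as follows.

1. **A guarantee on all data.** For arbitrary blocks with bounded outputs, every local optimum is within $\Gamma$ of the global optimum. For fixed $r,\eta,\varepsilon$ and a fixed number of types, (1+1)-ENAS gets within $\Gamma+\varepsilon$ in time linear in $M$ (**Theorem 4.1**). The logarithm in the bound is needed (**Theorem 4.2**).
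2. **An exactly matching limit.** With sufficiently many block types, improving $\Gamma$ by any constant factor takes every black-box algorithm exponential time (**Theorem 4.3**). For $r\eta^2\le 1$, three nonempty types suffice for a limit of the same order (**Theorem 4.4**). With accuracy as the fitness, no comparable guarantee exists (**Theorem 4.5**).
3. **Other output layers and training methods.** For small $r\eta^2$, an upper bound of the same order covers the output layer of Lv et al., block costs and Bayesian training (**Theorem 5.1**). With weight inheritance it suffices to train one block at a time (**Theorem 5.3**).

That sums of many small components are nearly convex is an old idea. It underlies greedy approximation (Jones, 1992; Barron, 1993), duality bounds for multi-branch networks (Zhang et al., 2018) and aggregative optimization (Bonnans et al., 2022). The last work is the closest in technique. Its algorithms use gradients and linear minimization, and its gap estimate, applied directly to our $rM$ blocks, has order $rM\eta^2$. Our gap is independent of $M$, is reached by fitness comparisons alone, and is optimal including its constant. Summing single-component deviations is the smoothness argument of Roughgarden (2015). Hiding an optimum from value queries follows Nemhauser and Wolsey (1978) and Svitkina and Fleischer (2011).

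## 2 Preliminaries

This section describes the networks and the algorithm. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.

### 2.1 Considered Neural Architectures

There are $M\ge2$ classes, $M$ cells and $q\ge2$ block types. For cell $m$ and type $v$, the *library* $\Phi_{m,v}$ is a nonempty set of measurable functions from the input space to $[0,1]$. These are the functions that the block computes as its weights vary. Nothing else is assumed, so a block may be a threshold neuron, an AND of such neurons, or a deep network with a sigmoid output.

Each cell has $r$ *slots*. A *network* $\theta$ assigns to each slot $s=(m,i)$ a type $v$ and a function $\phi_{m,i}\in\Phi_{m,v}$. On input $u$, its logits and class probabilities are
$$z_m(u)=b_m(u)+\eta\sum_{i=1}^r\phi_{m,i}(u),\qquad p_m(u)=\frac{e^{z_m(u)}}{\sum_k e^{z_k(u)}}. \tag{1}$$
Here $\eta>0$, and $b$ is a fixed bounded function, such as a bias vector or the output of a frozen model. The predicted class is the one with the largest logit.

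Cells of variable size are modeled by an *empty type* $\varnothing$, whose library contains only the zero function. By the *standard types* we mean $\{\varnothing,A,B,C\}$, where the libraries of $A,B,C$ are arbitrary.

### 2.2 ENAS Algorithm

The *architecture* of a network is $x=(n^m_v)$, where $n^m_v$ counts the slots of type $v$ in cell $m$. Thus $\sum_v n^m_v=r$, and there are $\binom{r+q-1}{q-1}^M$ architectures. The (1+1)-ENAS algorithm minimizes a fitness function as follows.

1. Start from any architecture.
2. Select cells by outer-level mutation. *One-bit* mutation selects one cell uniformly. *Bit-wise* mutation selects each cell independently with probability $1/M$.
3. Apply the operation below to each selected cell, either once (*local* mutation) or an independent $\mathrm{Pois}(1)$ number of times (*global* mutation).
4. Keep the offspring unless its fitness is worse, and return to Step 2.

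**Definition 2.1 (Mutation operation).** Draw an ordered pair $(v,v')$ of distinct types from a distribution that gives each pair probability at least $\rho>0$. If $n^m_v>0$, decrease $n^m_v$ and increase $n^m_{v'}$ by one.

The uniform distribution has $\rho=1/(q(q-1))$. For the standard types we use the operator of Lv et al. (2025). Their Addition, Deletion and Modification are the pairs $(\varnothing,v)$, $(v,\varnothing)$ and $(v,v')$, and $\rho=1/18$. An addition to a full cell has no effect.

Let $\mathcal N(x)$ be the set of architectures other than $x$ that one operation can produce. Bit-wise mutation selects exactly a prescribed cell with probability at least $1/(eM)$, and global mutation performs exactly one operation with probability $1/e$. Hence, in all four settings,
$$\Pr[\text{the offspring of }x\text{ is }x']\ge\frac{\rho}{e^2M}\qquad\text{for every }x'\in\mathcal N(x). \tag{2}$$

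## 3 General Multiclass Classification Problems

We define the problem and its fitness function, and then prove the inequality that replaces an explicit fitness formula.

### 3.1 Problem Definition

An *instance* consists of the libraries, the function $b$, and an arbitrary distribution $\mu$ of labeled inputs $(u,y)$ with $y\in[M]$. The labels may be noisy, and $\mu$ may be the empirical distribution of a data set.

A *black-box algorithm* chooses architectures adaptively, possibly at random, and receives their exact fitness values. Only evaluations are counted, and its output must be among the evaluated architectures. This covers evolutionary algorithms with populations and crossover, as well as Bayesian optimization and reinforcement learning driven by fitness values.

### 3.2 Fitness Function

Let $\ell_y(z)=\ln\sum_k e^{z_k}-z_y$ and $L(\theta)=\mathbb E_\mu[\ell_y(z(u))]$. The fitness is
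$$F(x)=\min\{L(\theta):\theta\text{ has architecture }x\},\qquad F^*=\min_xF(x).$$
All blocks are trained jointly. We assume that the minimum is attained; otherwise use nearly optimal networks and pass to the limit.

Changing the network moves each difference $z_k-z_y$ by at most $2r\eta$. Hence
$$|L(\theta)-L(\theta')|\le 2r\eta \tag{3}$$
for all networks $\theta,\theta'$. Define
$$\lambda=\frac{\eta}{\sinh\eta}\in(0,1),\qquad \Gamma=r\lambda\,(e^\eta-1-\eta).$$
For small $\eta$, $\Gamma$ is about an $\eta/4$ fraction of the trivial bound (3). If the range $B=r\eta$ of a cell is fixed and $r$ grows, then $\Gamma\sim B^2/(2r)$.

**Lemma 3.1 (Exchange inequality).** Let $\theta,\theta^*$ be networks. Let $\theta^s$ be $\theta$ with the type and function in slot $s$ taken from $\theta^*$. Then
$$L(\theta)-L(\theta^*)\le\Gamma+\lambda\sum_s\big(L(\theta)-L(\theta^s)\big).$$

*Proof.* Fix $(u,y)$. Let $z,z^*,z^s$ be the logits of $\theta,\theta^*,\theta^s$, and let $p$ be the softmax of $z$. Put
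$$\delta_{m,i}=\eta\big(\phi^*_{m,i}(u)-\phi_{m,i}(u)\big)\in[-\eta,\eta],\qquad \Delta_m=\sum_i\delta_{m,i}.$$
For $s=(m,i)$, the inequality $\ln(1+t)\le t$ gives
$$\ell_y(z^s)-\ell_y(z)=\ln\big(1+p_m(e^{\delta_{m,i}}-1)\big)-\delta_{m,i}\mathbf 1_{m=y}\le p_m(e^{\delta_{m,i}}-1)-\delta_{m,i}\mathbf 1_{m=y}.$$
Jensen's inequality gives
$$\ell_y(z)-\ell_y(z^*)=\Delta_y-\ln\sum_mp_me^{\Delta_m}\le\Delta_y-\sum_mp_m\Delta_m .$$
With $\psi(\delta)=\lambda(e^\delta-1)-\delta$, these combine to
$$\ell_y(z)-\ell_y(z^*)+\lambda\sum_s\big(\ell_y(z^s)-\ell_y(z)\big)\le(1-\lambda)\Delta_y+\sum_mp_m\sum_i\psi(\delta_{m,i}).$$
The function $\psi$ is convex, and $\psi(\eta)-\psi(-\eta)=2\lambda\sinh\eta-2\eta=0$. Thus $\psi\le\psi(\eta)$ on $[-\eta,\eta]$. Since $\sum_mp_m=1$, the right side is at most $(1-\lambda)r\eta+r\psi(\eta)=\Gamma$. Take the expectation over $(u,y)$. ∎

The sum has $rM$ terms, but each cell's error is weighted by its softmax probability. This is why $M$ does not appear in $\Gamma$.

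### 3.3 Search Space Structure

**Lemma 3.2.** For every instance and every architecture $x$,
$$\sum_{x'\in\mathcal N(x)}\big(F(x)-F(x')\big)_+\ \ge\ \frac{F(x)-F^*-\Gamma}{r}.$$
In particular, every local minimum of $F$ has fitness at most $F^*+\Gamma$.

*Proof.* We may assume that $V=F(x)-F^*-\Gamma$ is positive. Let $\theta$ be optimal for $x$, let $\theta^*$ be globally optimal, and let $x^s$ be the architecture of $\theta^s$. Since $F(x^s)\le L(\theta^s)$, Lemma 3.1 gives
$$\sum_s\big(F(x)-F(x^s)\big)\ge V/\lambda\ge V.$$
Each $x^s$ equals $x$ or lies in $\mathcal N(x)$. A neighbor differs from $x$ in a single cell, so it arises from at most $r$ slots. ∎

## 4 Runtime Analysis

Let $T_\varepsilon$ be the number of generations until the current architecture satisfies $F(x)\le F^*+\Gamma+\varepsilon$.

### 4.1 One-bit and Bit-wise Mutation

Both theorems hold for one-bit and bit-wise outer-level mutation, combined with either inner-level mutation.

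**Theorem 4.1 (Upper bound).** For every instance, every initial architecture and every $0<\varepsilon\le2r\eta$, the (1+1)-ENAS algorithm satisfies
$$\mathbb E[T_\varepsilon]\le\frac{e^2rM}{\rho}\Big(1+\ln\frac{2r\eta}{\varepsilon}\Big).$$

**Theorem 4.2 (Lower bound).** Let $r$ be sufficiently large, $\eta=2/r$, $\varepsilon=1/r$ and $M\ge\ln^3r$. There is an instance with the standard types on which $\mathbb E[T_\varepsilon]=\Omega(rM\ln r)$ whenever each cell starts with at most $r/8$ blocks of type $A$.

For these parameters, the worst-case runtime of all four variants is therefore $\Theta(rM\ln r)$.

The upper bound uses multiplicative drift (Doerr et al., 2012). Suppose that $X_t$ takes finitely many values in $\{0\}\cup[\varepsilon,\infty)$, that $X_0>0$, and that its expected one-step decrease, given the past, is at least $dX_t$ for some $d>0$. Then it reaches $0$ in expected time at most $(1+\ln(X_0/\varepsilon))/d$.

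*Proof of Theorem 4.1.* Let $X_t=F(x_t)-F^*-\Gamma$ if this exceeds $\varepsilon$, and $X_t=0$ otherwise. Then $X_t$ never increases, and $X_0\le2r\eta$ by (3). Producing a neighbor $x'$ decreases $X_t$ by at least $\min\{(F(x_t)-F(x'))_+,X_t\}$. By Lemma 3.2, these minima sum to at least $X_t/r$. By (2), the drift condition holds with $d=\rho/(e^2rM)$. ∎

For Theorem 4.2 we arrange $\Theta(\ln r)$ cells in a chain. Growth of a cell is rejected until its predecessor has grown, and each link takes $\Omega(rM)$ generations. The proof is in **Appendix A.1**.

### 4.2 Arbitrary Black-Box Algorithms

We now show that the term $\Gamma$ is unavoidable for every black-box algorithm. The libraries in this subsection are constructed for the purpose and are not the planar blocks of MCC.

**Theorem 4.3 (Exact limit).** Fix $r\ge1$, $\eta>0$ and $\delta\in(0,1)$. There are $q$, $M_0$ and $c>0$ with the following property. For every $M\ge M_0$ and every black-box algorithm, there is an instance with $q$ types and $M+1$ input points on which, with probability at least $1-e^{-cM}$, all of the first $\lfloor e^{cM}\rfloor$ evaluated architectures satisfy
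$$F(x)>F^*+(1-\delta)\Gamma .$$
If one type is required to be empty, the same holds with $\Gamma$ replaced by $\frac{1+e^{-\eta}}2\Gamma$.

By Theorems 4.1 and 4.3, the worst-case number of evaluations changes from linear to exponential in $M$ exactly at $\Gamma$. With an empty type, the threshold lies between $(1-\eta/2)\Gamma$ and $\Gamma$.

**Theorem 4.4 (Standard types).** For all $r,\eta,M,Q$ and every black-box algorithm, there is an instance with the standard types on which, with probability at least $1-Qe^{-M/18}$, all of the first $Q$ evaluated architectures satisfy
$$F(x)>F^*+10^{-5}\min\{1,r\eta^2\}.$$

Thus a vanishing gap can be guaranteed with subexponentially many evaluations if and only if $\eta=o(r^{-1/2})$.

The next theorem explains our choice of fitness. Let $\mathrm{Acc}(x)$ be the largest accuracy of a network with architecture $x$.

**Theorem 4.5 (Accuracy as fitness).** For all $r,\eta,M,Q$ and every black-box algorithm that evaluates $\mathrm{Acc}$, there is an instance with the standard types such that:

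1. Some architecture has accuracy $1$, but with probability at least $1-Qe^{-M/18}$ the first $Q$ evaluations all return $1/2$.
2. If $r\eta\le1/3$ and $M\ge5$, then one-bit (1+1)-ENAS with fitness $F$ finds an architecture of accuracy $1$ in expected time $O(rM\ln(rM))$.

The three proofs share one idea. Every nonempty type can compute a *default* function. In cell $m$, one secret type $\sigma_m$ can also compute *special* functions. These help class $m$, but they also raise its logit on other inputs. The softmax ignores this side effect when all cells produce it together. When too few do, training prefers the default functions, and the fitness reveals nothing.

We describe $\sigma$ as part of the libraries, but it can be moved into the data. Append $\sigma$ to every input, give the special functions to every nonempty type $v$, and let them agree with the default on inputs with $\sigma_m\ne v$. The algorithm may then know everything except $\mu$.

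**Lemma 4.6.** Let each $\sigma_m$ range over $q_0$ types, and put $H_\sigma(x)=\frac1{rM}\sum_mn^m_{\sigma_m}$. Let $\beta>1/q_0$, and suppose that the fitness equals a value $f_0$, independent of $\sigma$, whenever $H_\sigma(x)\le\beta$. Then for every black-box algorithm there is a $\sigma$ for which the first $Q$ evaluations all return $f_0$ with probability at least $1-Qe^{-2M(\beta-1/q_0)^2}$.

*Proof.* Draw $\sigma$ uniformly. For fixed $x$, the variables $n^m_{\sigma_m}/r\in[0,1]$ are independent with means at most $1/q_0$. Hoeffding's inequality gives $\Pr[H_\sigma(x)>\beta]\le e^{-2M(\beta-1/q_0)^2}$.

Fix the algorithm's random choices, and consider the $Q$ queries it makes if every answer is $f_0$. They do not depend on $\sigma$. Unless one of them has $H_\sigma>\beta$, they are the actual queries and all answers are $f_0$. A union bound and averaging finish the proof. ∎

*Proof of Theorem 4.3.* Put $a=1$ for the first claim and $a=0$ for the claim with an empty type. Let $\nu=1-e^{-\eta}$.

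**Instance.** Take $b=0$ and a parameter $\alpha\in(0,1)$. Input $u_0$ has probability $\alpha$ and a uniformly random label. For $k\in[M]$, input $u_k$ has probability $(1-\alpha)/M$ and label $k$. The special function $g_m$ of cell $m$ is $1$ on $u_0$ and $u_m$, and $0$ elsewhere. The default function is $a(1-g_m)$.

The loss depends only on the numbers $h_m$ of slots that use $g_m$, where $0\le h_m\le n^m_{\sigma_m}$. Write it as $L(h)$, and let $\bar h=\frac1M\sum_m h_m$. At $u_0$ the logits are $\eta h_m$. At $u_k$ they are $\eta h_k$ for class $k$ and $a\eta(r-h_m)$ for $m\neq k$. Hence
$$L(h)=\alpha\ln\sum_me^{\eta h_m}+\frac{1-\alpha}M\sum_k\ln Z_k(h)-\eta\bar h,\qquad Z_k(h)=e^{\eta h_k}+\sum_{m\ne k}e^{a\eta(r-h_m)}.$$

**Parameters.** Define
$$\alpha_0=\frac{\eta+a\nu}{e^\eta-1+a\nu}\in(0,1),$$
which solves $\alpha(e^\eta-1)-(1-\alpha)a\nu=\eta$. Choose $\alpha>\alpha_0$ with $1-\alpha>(1-\delta)(1-\alpha_0)$. Then choose $\zeta>1$ with $\alpha(e^\eta-1)-(1-\alpha)a\zeta\nu>\eta$. The function
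$$\Psi(t)=\alpha\ln\big(1+(e^\eta-1)t\big)+(1-\alpha)\ln(1-a\zeta\nu t)-\eta t$$
has $\Psi(0)=0$ and $\Psi'(0)>0$. It is therefore defined and nonnegative on $[0,r\beta]$ for some $\beta\in(0,1)$. Use $q_0=\lceil2/\beta\rceil$ types, together with the empty type if $a=0$. None of these choices depends on $M$. Assume that $M/(M-1)\le\zeta$.

**Few special blocks do not help.** For integers $j\ge0$, Bernoulli's inequality gives $e^{\eta j}\ge1+(e^\eta-1)j$ and $e^{-\eta j}\ge1-\nu j$. Since $Z_k(0)\ge(M-1)e^{a\eta r}$, it follows that
$$\frac1M\sum_me^{\eta h_m}\ge1+(e^\eta-1)\bar h,\qquad \frac{Z_k(h)}{Z_k(0)}\ge1-\frac{a\nu M\bar h}{M-1}\ge1-a\zeta\nu\bar h .$$
If $H_\sigma(x)\le\beta$, every feasible $h$ has $\bar h\le r\beta$, and so $L(h)-L(0)\ge\Psi(\bar h)\ge0$. Since $h=0$ is always feasible, $F(x)=L(0)$. Lemma 4.6 now applies with failure probability at most $Qe^{-M\beta^2/2}$. Take $c=\beta^2/4$.

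**All special blocks together do help.** The architecture that uses only secret types allows $h=(r,\dots,r)$. Thus
$$L(0)-F^*\ge(1-\alpha)\ln\frac{1+(M-1)e^{a\eta r}}{1+(M-1)e^{-\eta r}}\ \longrightarrow\ (1-\alpha)(1+a)r\eta\qquad(M\to\infty).$$
For large $M$, this exceeds $1-\delta$ times
$$(1-\alpha_0)(1+a)r\eta=\frac{(1+a)\,r\eta\,(e^\eta-1-\eta)}{e^\eta-1+a\nu}.$$
For $a=1$ the denominator is $2\sinh\eta$, and the expression equals $\Gamma$. For $a=0$ it equals $\Gamma\sinh\eta/(e^\eta-1)=\frac{1+e^{-\eta}}2\Gamma$. ∎

With three types, an algorithm can spread each cell evenly over all of them. To defeat this, Theorem 4.4 uses special functions carrying noise that cancels only in a full cell. The proofs of Theorems 4.4 and 4.5 are in **Appendices A.2** and **A.3**.

## 5 Other Output Layers and Training Methods

The results of this section hold for all four mutation settings. The two theorems are proved in **Appendices A.4** and **A.5**.

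### 5.1 Output Layers, Costs and Bayesian Training

Replace (1) by $z_k=b_k+\eta\sum_mW_{km}\sum_i\phi_{m,i}$ for a fixed matrix $W$, and put
$$\omega=\max_{k,l}\sum_m(W_{km}-W_{lm})^2,\qquad\kappa=\omega r\eta^2 .$$
The identity matrix has $\omega=2$. The layer of Lv et al. (2025), with weights $0.5,1,0.4$ and the last cell unused, has $\omega\le2.82$.

Let $C(x)=\sum_{m,v}c_{m,v}n^m_v$ with $c_{m,v}\ge0$ be a cost, such as a penalty on size. Let $\pi_{m,v}$ be a distribution on the weights of a block, and let $\pi_x$ be the product of these distributions over the slots of $x$. Define
$$F_0(x)=C(x)+F(x),\qquad F_\tau(x)=C(x)-\tau\ln\mathbb E_{\theta\sim\pi_x}\big[e^{-L(\theta)/\tau}\big]\quad(\tau>0).$$
For a data set of size $N$ and $\tau=1/N$, the quantity $F_\tau-C$ is the negative log marginal likelihood per example. Equivalently, it is the average loss of Bayesian predictions, each made before the example is used for training.

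**Theorem 5.1 (Upper bound).** Let $\kappa\le1/2$, $\tau\ge0$, $\varepsilon>0$ and $F_\tau^*=\min_xF_\tau(x)$. On every instance, (1+1)-ENAS with fitness $F_\tau$, started at $x_0$, reaches
$$F_\tau(x)\le F_\tau^*+2\kappa\min\{1,F_\tau^*\}+\varepsilon$$
in expected time at most $\frac{2e^2rM}\rho\big(1+\ln\max\{1,(F_\tau(x_0)-F^*_\tau)/\varepsilon\}\big)$.

The guarantee is multiplicative when the optimum is small. This yields a result for the general polyhedral regions that Lv et al. proposed to study.

**Corollary 5.2.** Take the standard types, $W=I$ and $b=0$. Suppose that labels are determined by the input, and that each class is a disjoint union of at most $k$ sets whose indicators lie in the libraries of its cell. For $0<\varepsilon\le1/2$ there are $r,\eta$, depending only on $k,M,\varepsilon$, for which (1+1)-ENAS reaches classification error at most $5\varepsilon$ in expected time $O(k^2M\ln^3(kM/\varepsilon))$.

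*Proof.* Put $B=\ln(M/\varepsilon)$, $j=\lceil4kB^2\rceil$, $r=kj$ and $\eta=B/j$. Then $\kappa\le1/2$. Using $j$ copies of each indicator shows that $F^*\le(M-1)e^{-B}\le\varepsilon$. Theorem 5.1 with $C=0$ and $\tau=0$, together with (3), gives loss at most $3\varepsilon$ in the stated time. A misclassified input has loss at least $\ln2$, and $3/\ln2<5$. ∎

### 5.2 Weight Inheritance

Return to the logits (1), and let the algorithm maintain a trained network $\theta_t$ with fitness $L$. A mutation operation draws a pair $(v,v')$, now allowing $v=v'$, each with probability at least $\rho$. If the selected cell has a block of type $v$, a uniformly chosen one is replaced by a newly trained block of type $v'$. The offspring may then be fine-tuned in any way that does not increase $L$.

**Theorem 5.3 (Upper bound).** Assume one of the following.

- **(a)** Given the past, the new block minimizes $L$ over its library, with the other blocks fixed, with probability at least $p$. Put $L^\circ=F^*$.
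- **(b)** The new block is drawn independently from an arbitrary fixed distribution $\pi_{m,v'}$. Put $p=1$ and $L^\circ=\min_x\mathbb E_{\theta\sim\pi_x}[L(\theta)]$.

Then, on every instance and from every initial network,
$$\mathbb E[L(\theta_t)]\le L^\circ+\Gamma+2r\eta\exp\Big(-\frac{p\rho\,t}{e^2rM}\Big).$$

Case (a) competes with the jointly optimal architecture and weights. For blocks that intersect at most three half-planes, $N$ planar points admit $O(N^6)$ output patterns. Enumeration then gives $p=1$ in polynomial time, so no training oracle is needed.

In case (b), $\pi_{m,v}$ can be the output distribution of any procedure that trains a block separately, and $L$ can be a validation loss. This is the setting of ensemble selection (Caruana et al., 2004).

## 6 Conclusion

For additive class-wise cells with optimally trained cross-entropy as the fitness, we determined the best worst-case guarantee of subexponential black-box NAS when the number of types may be any constant. It equals $\Gamma$, and one-bit (1+1)-ENAS comes arbitrarily close to it in time linear in the number of classes. In this model, the preference for simple mutation that Lv et al. drew from one benchmark is justified on all data: more elaborate search may be faster, or better on particular instances, but it cannot improve the guarantee.

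The results do not cover cells composed in depth, a shared trainable backbone, or the validation loss of networks trained jointly from scratch by gradient descent. The exact constant for a fixed small number of types also remains open.

## A Proofs

### A.1 Proof of Theorem 4.2

**Instance.** Let $k=\lfloor\log_{64}r\rfloor-2$. For large $r$ we have $2\le k<M$ and $k^3\le M$. Refer to class $M$ also as class $0$.

For $i\in[k]$, input $u_i$ has probability $w_i=16^{-i}/\sum_{j=1}^k16^{-j}\ge16^{-k}$. Its label is $i$ or $i-1$ with equal probability. On $u_i$, an $A$-block of cell $i$ outputs $1/2$. If $i\ge2$, an $A$-block of cell $i-1$ outputs $1$ there. All other block outputs are $0$. Set $b_i(u_i)=1$, $b_0(u_1)=2$, and $b_{i-1}(u_i)=0$ for $i\ge2$. All remaining entries of $b$ equal $-K$.

Put $a_0=1$, $a_i=n^i_A/r$ and $d_i=1+a_i-2a_{i-1}\in[-1,2]$. As $K\to\infty$, the fitness converges on the finite search space to
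$$F_\infty(x)=\ln2+\sum_{i=1}^kw_i\ln\cosh(d_i/2).$$
Its minimum $\ln2$ is attained at $a_1=\dots=a_k=1$. We need two facts.

*(i) If $a_{i-1}\le1/4$, increasing $a_i$ alone strictly increases the fitness.* Indeed, $d_i\ge1/2$, so
$$\partial F_\infty/\partial a_i\ge w_i\big(\tfrac12\tanh\tfrac14-\tfrac1{16}\big)>0.$$

*(ii) If $a_k\le1/4$, the target has not been reached.* The recursion $1-a_i=2(1-a_{i-1})-d_i$ shows that some $|d_i|\ge2^{-k-1}$. Also, $\ln\cosh(d/2)\ge d^2/16$ for $|d|\le2$. Hence $F_\infty(x)-\ln2\ge64^{-k-1}\ge64/r$, whereas $\Gamma+\varepsilon\le r\eta^2+1/r=5/r$.

Both facts consist of finitely many strict inequalities between fitness values. Fix $K$ large enough that they hold for $F$.

**Runtime.** The *frontier* is the least $j\in[k]$ for which $a_j$ has never exceeded $1/4$, while such a $j$ exists. A generation is *shared* if it selects at least two cells of $[k]$. Consider the first $t_0=\lfloor krM/64\rfloor$ generations. Let $R$ count the operations applied to the current frontier cell. Let $S$ count those applied to cells of $[k]$ in shared generations. In all four settings,
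$$\mathbb E[R]\le t_0/M\le kr/64,\qquad\mathbb E[S]\le t_0k^2/M^2\le r/64 .$$
By Markov's inequality, $R<kr/16$ and $S<r/16$ hold together with probability at least $1/2$. Assume that they do.

We claim that $a_i<3/16$ up to and including the moment at which cell $i$ becomes the frontier. Use induction on time. While $i$ is beyond the frontier, $a_{i-1}\le1/4$, so by (i) the value $a_i$ can increase only in shared generations. Thus $a_i\le1/8+S/r<3/16$.

The frontier therefore advances one cell at a time, and each advance takes more than $r/16$ operations on the frontier cell. Reaching $a_k>1/4$ would require $R>kr/16$. By (ii), $T_\varepsilon>t_0$. Hence $\mathbb E[T_\varepsilon]\ge t_0/2=\Omega(rM\ln r)$. ∎

### A.2 Proof of Theorem 4.4

We may assume $r\eta^2\le1$. Otherwise use the construction for $r^{-1/2}$ in place of $\eta$, and multiply all block outputs by $1/(\eta\sqrt r)$.

**Instance.** Take $b=0$, $\sigma\in\{A,B,C\}^M$ and $\gamma=\eta/12288$. With probability $1/2$, the input is a uniform $\xi\in\{-1,1\}^{M\times r}$ with an independent uniform label. Otherwise it is $u_k$ with label $k$, for a uniform $k\in[M]$. The default function is $0$. Cell $m$ has the $r$ special functions
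$$g_{m,i}(\xi)=\frac12+\frac14\Big(\xi_{m,i}-\frac1r\sum_j\xi_{m,j}\Big),\qquad g_{m,i}(u_k)=\gamma\mathbf 1_{k=m}.$$
They take values in $[0,1]$. Suppose that a network uses $g_{m,i}$ exactly $N_{m,i}$ times. Put $t_m=\frac1r\sum_iN_{m,i}\in[0,1]$ and $\bar t=\frac1M\sum_mt_m\le H_\sigma(x)$.

**Loss on the inputs $\xi$.** The logits are
$$z_m=\frac{r\eta t_m}2+\frac\eta4\sum_i(N_{m,i}-t_m)\xi_{m,i}.$$
Let $Y_m=z_m-\frac1M\sum_kz_k$. The $N_{m,i}$ are integers, so $\sum_i(N_{m,i}-t_m)^2\ge rt_m(1-t_m)$. Independence between cells and $(1-1/M)^2\ge1/4$ give
$$\mathbb E[Y_m^2]\ge\frac{r\eta^2}{64}D_m,\qquad D_m=(t_m-\bar t)^2+t_m(1-t_m)\le1 .$$
Note that $\frac1M\sum_mD_m=\bar t(1-\bar t)$.

Each $Y_m$ is a constant plus a weighted sum of independent signs, so $\mathbb E[Y_m^4]\le3\,\mathbb E[Y_m^2]^2$. The Paley–Zygmund inequality gives $\Pr[Y_m^2\ge\frac12\mathbb E[Y_m^2]]\ge1/12$. Therefore
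$$\mathbb E[\min\{Y_m^2,1\}]\ge r\eta^2D_m/1536.$$

The loss at $\xi$, averaged over the label, is $\ln M+\ln\big(\frac1M\sum_me^{Y_m}\big)$. We have $\sum_mY_m=0$, $e^t-1-t\ge\frac13\min\{t^2,1\}$ for all real $t$, and $\ln(1+t/3)\ge t/4$ on $[0,1]$. Hence the expected excess over $\ln M$ is at least
$$\frac1{4M}\sum_m\mathbb E[\min\{Y_m^2,1\}]\ge\frac{r\eta^2\,\bar t(1-\bar t)}{6144}. \tag{4}$$

**Loss on the inputs $u_k$.** The loss is $\ln(1+(M-1)e^{-w})$ with $w=r\eta\gamma t_k\in[0,1]$. On $[0,1]$, its derivative in $w$ lies in $[-1,-1/4]$. The average saving relative to $\ln M$ is therefore between $r\eta\gamma\bar t/4$ and $r\eta\gamma\bar t=r\eta^2\bar t/12288$.

**Conclusion.** If $H_\sigma(x)\le1/2$, the excess (4) is at least the saving, so $F(x)=\ln M$. If instead all $N_{m,i}=1$, then every $Y_m$ vanishes and $\bar t=1$. Thus
$$F^*\le\ln M-r\eta\gamma/8=\ln M-r\eta^2/98304.$$
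Apply Lemma 4.6 with $q_0=3$ and $\beta=1/2$. ∎

### A.3 Proof of Theorem 4.5

Take $\sigma\in\{A,B,C\}^M$. For each $k\in[M]$ there are two inputs $u_k,u_k'$, each with label $k$ and probability $1/(2M)$. Set $b_k(u_k)=-(r-\frac12)\eta$ and $b_k(u'_k)=\eta/2$. All other entries of $b$ are $0$. The default function is $0$. The special function of cell $m$ is $1$ on $u_m$ and on every $u'_k$, and $0$ elsewhere. Let $h_m$ count its copies.

Input $u_k$ is classified correctly exactly when $h_k=r$, and $u'_k$ exactly when $h_k=\max_mh_m$. The correct class is never tied with another. If $\max_mh_m<r$, the accuracy is at most $1/2$, with equality at $h=0$. Otherwise it is the fraction of cells with $h_m=r$, which is at most $H_\sigma(x)$. So the best accuracy is $1$, and $\mathrm{Acc}(x)=1/2$ whenever $H_\sigma(x)\le1/2$. Lemma 4.6 proves the first claim.

For the second claim, regard $L$ as a function of $h\in[0,r]^M$. Since $(r+\frac12)\eta\le1/2$, all the probabilities $p_m(u'_k)$ and $p_m(u_m)$ are at most $\sqrt e/M$. For $M\ge5$,
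$$\frac{\partial L}{\partial h_m}=\frac\eta{2M}\Big(\sum_kp_m(u_k')+p_m(u_m)-2\Big)\le\frac\eta{2M}\Big(\sqrt e\,\big(1+\tfrac1M\big)-2\Big)<0 .$$
Optimal training therefore sets $h_m=n^m_{\sigma_m}$, and $F$ is strictly decreasing in each of these counts.

One-bit mutation changes only one cell, so $D=\sum_m(r-n^m_{\sigma_m})\le rM$ never increases. At least $D/r$ cells can be improved, each with probability at least $\rho/(eM)$. By multiplicative drift, $D$ reaches $0$ in expected time $O(rM\ln(rM))$. The resulting network has accuracy $1$. ∎

### A.4 Proof of Theorem 5.1

**Exchange inequality.** Use the notation of Lemma 3.1. For a slot $s$ in cell $m$, put $t_{s,k}=\delta_s(W_{km}-W_{ym})$. Then $t_{s,y}=0$ and $\sum_st_{s,k}^2\le\kappa\le1/2$. From $e^t-1\le t+t^2$ on $[-1,1]$ and from Jensen's inequality,
$$\ell_y(z^s)-\ell_y(z)=\ln\sum_kp_ke^{t_{s,k}}\le\sum_kp_k(t_{s,k}+t_{s,k}^2),\qquad\ell_y(z^*)-\ell_y(z)\ge\sum_kp_k\sum_st_{s,k}.$$
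The quadratic terms sum to at most $\kappa(1-p_y)\le\kappa\min\{1,\ell_y(z)\}$. Taking expectations gives
$$\sum_s\big(L(\theta)-L(\theta^s)\big)\ge L(\theta)-L(\theta^*)-\kappa\min\{1,L(\theta)\}. \tag{5}$$

**Costs and entropy.** Let $x^*$ minimize $F_\tau$. Fix assignments of types to slots for $x$ and $x^*$, and define $x^s$ as in Lemma 3.2. Then $\sum_s(C(x)-C(x^s))=C(x)-C(x^*)$. We claim that
$$\sum_s\big(F_\tau(x)-F_\tau(x^s)\big)\ge F_\tau(x)-F^*_\tau-\kappa\min\{1,F_\tau(x)\}. \tag{6}$$
For $\tau=0$, apply (5) to optimal networks for $x$ and $x^*$.

For $\tau>0$, the Gibbs variational principle gives
$$F_\tau(x)=C(x)+\min_P\big\{\mathbb E_P[L]+\tau\,\mathrm{KL}(P\|\pi_x)\big\}.$$
Let $P$ and $P^*$ be the minimizers for $x$ and $x^*$. Write $\mathrm{KL}(\cdot)$ for the divergence from the corresponding product distribution. Write $P_s$ and $P_{-s}$ for the marginals on slot $s$ and on all other slots. All divergences below are finite because $L$ is bounded. We use
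$$\sum_s\mathrm{KL}(P^*_s)\le\mathrm{KL}(P^*),\qquad\mathrm{KL}(P)\le\sum_s\big(\mathrm{KL}(P)-\mathrm{KL}(P_{-s})\big). \tag{7}$$
The second inequality is Han's inequality for relative entropy (Boucheron et al., 2013, Chapter 4). Both follow from the chain rule, since the conditional divergence of a slot can only increase when we condition on more slots.

Draw $\theta\sim P$ and $\theta^*\sim P^*$ independently. Then $\theta^s$ has law $P_{-s}\otimes P^*_s$, and so
$$F_\tau(x^s)\le C(x^s)+\mathbb E[L(\theta^s)]+\tau\,\mathrm{KL}(P_{-s})+\tau\,\mathrm{KL}(P^*_s).$$
Subtract this from $F_\tau(x)$ and sum over $s$. Now (7), the expectation of (5), and $\mathbb E_P[L]\le F_\tau(x)$ give (6).

**Drift.** Put $D=F_\tau(x)-F_\tau^*$ and $V=D-2\kappa\min\{1,F^*_\tau\}$. Since $\min\{1,F_\tau(x)\}\le\min\{1,F_\tau^*\}+D$ and $\kappa\le1/2$, the right side of (6) is at least $V/2$. As in Lemma 3.2, the positive gains of the neighbors sum to at least $V/(2r)$. The proof of Theorem 4.1 applies with $d=\rho/(2e^2rM)$. ∎

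### A.5 Proof of Theorem 5.3

In case (a), let $\theta^*$ be a globally optimal network. In case (b), let $x^*$ attain $L^\circ$, fix an assignment of its types to slots, and draw $\theta^*\sim\pi_{x^*}$ independently of the run. In both cases $\mathbb E[L(\theta^*)]=L^\circ$.

Condition on the past, and put $V_t=L(\theta_t)-L^\circ-\Gamma$. Let $E_s$ be the event that the next mutation consists of exactly one operation, which replaces slot $s$ by a block of the type that $\theta^*$ has there. These events are disjoint. Each has probability at least $\rho/(e^2rM)$, because a cell has at most $r$ blocks of any type.

Given $E_s$, the expected decrease of the loss is at least $p\,\mathbb E_{\theta^*}[(L(\theta_t)-L(\theta_t^s))_+]$. In case (a), this holds because an optimal replacement is at least as good as the block of $\theta^*$. In case (b), the new block has the same law as that block. Fine-tuning can only enlarge the decrease.

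By Lemma 3.1, these lower bounds sum to at least $p(V_t)_+\ge pV_t$. The loss never increases, so
$$\mathbb E[V_{t+1}\mid\text{past}]\le\Big(1-\frac{p\rho}{e^2rM}\Big)V_t .$$
Iterate this inequality and use $V_0\le2r\eta$ from (3). ∎
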